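\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Gyroscopic feedback and the fastest relaxation of a controlled Langevin equation: an $h$-index law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An underdamped Langevin equation that is run at one temperature can be held at another by a linear velocity feedback. The target temperature fixes the dissipative part of the feedback and leaves a skew-symmetric (``gyroscopic'') part free. We ask how fast the system can relax when this part and the temperature ratio are both chosen optimally. For Gaussian targets and scalar friction we answer the question up to universal constants, in every dimension and for every covariance matrix. The best rate is of order $\sqrt{h/\bar s}$. Here $\bar s$ is the mean variance of the normal modes, and $h$ is the largest number such that a fraction $h$ of the modes have variance at least $h\bar s$. The gain over critical damping can be of order $\sqrt n$ in dimension $n$, but not larger, and it is of order $n^{1/3}$ for a harmonic chain. We also determine when the trace bound on the rate is attained and, for arbitrary friction matrices, the exact optimal rate at large temperature separation.
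\end{abstract}

\section{Introduction}

A Markov process can often be driven to equilibrium faster by an extra drift that preserves its invariant measure. For the overdamped Langevin equation with a Gaussian target, the possible gain is known exactly. The best skew-symmetric perturbation raises the rate from the smallest eigenvalue of the precision matrix to the arithmetic mean of its eigenvalues \cite{HHS,LNP}; see \cite{GM} for the case in which the noise may be redistributed as well.

Less is known for the underdamped equation. Skew-symmetric terms in the position and momentum equations are studied in \cite{DNP}, where the Gaussian analysis centres on mass and friction matrices proportional to the precision matrix. Symmetric friction matrices have been optimised with respect to the asymptotic variance \cite{Chak} and, in vibration theory, with respect to the decay rate \cite{AGZ,FL}. The complementary situation, in which the damping is given and a skew-symmetric term is to be designed, is the subject of gyroscopic stabilisation. There, two trace conditions are necessary for stabilising a system with indefinite damping \cite{DH,KP}, and they have recently been shown to be sufficient \cite{TwoTrace}. These works settle whether a positive rate can be achieved, but do not identify the best one.

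In this paper we consider the feedback-controlled Langevin equation of Chen, Georgiou and Pavon \cite{CGP}, which Breiten, Hartmann, Neureither and Sharma \cite{BHNS} studied as a sampling method. Mass and friction are given, and the user chooses the simulation temperature and a feedback that restores the target measure. Both papers select the feedback by a minimum cost principle, which sets its skew-symmetric part to zero. In \cite{BHNS} the temperature ratio is then optimised for Gaussian targets, and it is left open when the trace bound on the rate can be reached. We ask what is lost by discarding the skew-symmetric part: \emph{what is the best rate over all admissible feedbacks and all temperature ratios?}

Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds for scalar friction, with constants that depend neither on the dimension nor on the target. In contrast to the overdamped case, a mean of the eigenvalues does not suffice to describe the answer. It involves the Hirsch index \cite{Hirsch} of the normalised variances, and it is not monotone in the stiffness of the potential. To our knowledge the order of the optimal rate was not known before, even for a harmonic chain. The feedback is built from a triangular factorisation of the characteristic matrix polynomial. The main difficulty is to avoid the logarithmic loss that triangular truncation normally causes.

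Section \ref{sec:model} introduces the model and two trace identities. The optimal rates are stated in Section \ref{sec:rates} and illustrated in Section \ref{sec:examples}, and Section \ref{sec:discussion} discusses their limitations. The appendices contain the construction of the feedback and the proof of the main theorem.

\section{Langevin dynamics with gyroscopic feedback}\label{sec:model}

Let $K,\gamma\in\R^{n\times n}$ be symmetric positive definite, and consider
\begin{equation}\label{SDE}
dX_t=Y_t\,dt\,,\qquad dY_t=(\sigma u_t-KX_t-\gamma Y_t)\,dt+\sigma\,dW_t\,,\qquad u_t=B^\top Y_t\,,
\end{equation}
where $W$ is a Brownian motion in $\R^n$ and $2\gamma=\bar\beta\sigma\sigma^\top$. By \cite[Lemma 1]{BHNS}, the Gibbs density proportional to $\exp(-\frac\beta2(|y|^2+x^\top Kx))$ is invariant if and only if $B\sigma^\top+\sigma B^\top=(\bar\beta-\beta)\sigma\sigma^\top$. In terms of the total friction $D=\gamma-\sigma B^\top$, this says that
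\[
D=\alpha\gamma+G\,,\qquad \alpha=\beta/\bar\beta\,,\qquad G=-G^\top .
\]
Since $\sigma$ is invertible, every real skew-symmetric $G$ occurs. The feedback selected in \cite{BHNS,CGP} is $G=0$.

In the coordinates $(K^{1/2}x,y)$, the drift matrix of (\ref{SDE}) is $-A$, where
\begin{equation}\label{A}
A=\begin{pmatrix}0&-K^{1/2}\\ K^{1/2}&D\end{pmatrix},\qquad
A^{-1}=\begin{pmatrix}K^{-1/2}DK^{-1/2}&K^{-1/2}\\ -K^{-1/2}&0\end{pmatrix}.
\end{equation}
The eigenvalues $\lambda_1,\dots,\lambda_{2n}$ of $A$ are the zeros of $\det Q(\lambda)$, with $Q(\lambda)=\lambda^2I-\lambda D+K$. As in \cite{BHNS}, we measure the speed of convergence by
\[
r=r(\alpha,G)=\min_i\re\lambda_i\,.
\]
The relative entropy with respect to the target decays at every exponential rate below $2r$; see \cite[Theorem 4.9]{AE}.

If $v^*Q(\lambda)v=0$ for some $v\in{\mathbb C}^n\setminus\{0\}$, then $\lambda\ne0$. Dividing by $\lambda$ and taking real parts gives
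\begin{equation}\label{energy}
\re\lambda\,\Bigl(|v|^2+\frac{v^*Kv}{|\lambda|^2}\Bigr)=\alpha\,v^*\gamma v\,.
\end{equation}
In particular, $r>0$.

We call the eigenvalues $s_1\ge\dots\ge s_n$ of $K^{-1}$ the \emph{variances} of the normal modes, omitting the common factor $1/\beta$, and we write $\bar s=\tr(K^{-1})/n$ for their mean. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sym M=(M+M^*)/2$.

For scalar friction we may assume that $\gamma=I$, because only the product $\alpha\gamma$ matters. If moreover $G=0$, the modes decouple, and a mode of variance $s$ has the rate
\begin{equation}\label{single}
\frac\alpha2-\re\sqrt{\frac{\alpha^2}4-\frac1s}\ \ge\ \min\Bigl\{\frac\alpha2,\frac1{\alpha s}\Bigr\}\,.
\end{equation}
The best rate without a gyroscopic term is thus $r_0=s_1^{-1/2}$, obtained by damping the softest mode critically.

\subsection{Two trace identities}

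The traces of $A$ and $A^{-1}$ do not depend on $G$. They are the two traces that appear in gyroscopic stabilisation \cite{DH,KP}.

\begin{lem}\label{lem:trace}
We have $\sum_i\re\lambda_i=\alpha\tr\gamma$ and $\sum_i\re\lambda_i^{-1}=\alpha\tr(K^{-1}\gamma)$. Consequently,
\begin{equation}\label{traces}
r\le\frac{\alpha\tr\gamma}{2n}\qquad\text{and}\qquad r\le\frac{2n}{\alpha\tr(K^{-1}\gamma)}\,.
\end{equation}
\end{lem}
\begin{proof}
Take traces in (\ref{A}), and use $\re\lambda_i\ge r$ and $\re\lambda_i^{-1}\le1/r$.
\end{proof}

The first inequality is the trace bound of \cite[Section 4.1]{BHNS}. In the overdamped setting a skew-symmetric perturbation always attains the corresponding bound. Here, for scalar friction, a nonzero one never does.

\begin{prop}\label{prop:trace}
Let $\gamma=I$. Then $r(\alpha,G)=\alpha/2$ if and only if $G=0$ and $\alpha\le2r_0$.
\end{prop}
\begin{proof}
If $r=\alpha/2$, then by Lemma \ref{lem:trace} the real matrix $A-\frac\alpha2I$ has purely imaginary spectrum, so its cube has trace zero. Write $A-\frac\alpha2I=A_0+\frac\alpha2P$, with $A_0$ skew-symmetric and $P=\diag(-I,I)$. The diagonal blocks of $A_0^2$ are $-K$ and $G^2-K$. Hence
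\[
0=\tr\bigl(A_0+\tfrac\alpha2P\bigr)^3=\tfrac{3\alpha}2\tr(A_0^2P)=-\tfrac{3\alpha}2\tr(G^\top G)\,,
\]
and $G=0$. For $G=0$ the claim follows from the left-hand side of (\ref{single}).
\end{proof}

\section{Optimal speed of convergence}\label{sec:rates}

For a real square matrix $M$ with strictly lower triangular part $M_<$, let
\[
\cT(M)=M-M_<+M_<^\top\,.
\]
This is the unique upper triangular matrix with the same symmetric part as $M$. Its eigenvalues are the diagonal entries of $M$. We will also use that every real symmetric matrix has constant diagonal in a suitable orthonormal basis \cite{HJ}, a fact that underlies the overdamped construction in \cite{LNP}.

\subsection*{Large temperature separation}

When $\alpha\to\infty$ with $G$ proportional to $\alpha$, the rescaled dynamics becomes a non-reversible overdamped equation; cf.\ \cite[Proposition 1]{DNP}. In this regime the overdamped argument can be applied to the inverse of the drift.

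\begin{prop}\label{prop:limit}
For arbitrary $K$ and $\gamma$,
\[
\lim_{\alpha\to\infty}\ \alpha\,\sup_G r(\alpha,G)=\frac{n}{\tr(K^{-1}\gamma)}\,.
\]
\end{prop}
\begin{proof}
Put $\tau=\tr(K^{-1}\gamma)/n$, let $g$ be the smallest eigenvalue of $\gamma$, and assume $\alpha g>1+\|K\|$. Since $|v^*Dv|\ge\alpha g|v|^2$, the matrix $t(\lambda^2I+K)-\lambda D$ is invertible for $|\lambda|=1$ and $0\le t\le1$. Comparing $t=1$ with $t=0$, we see that for every $G$ exactly $n$ eigenvalues lie inside the unit circle and $n$ lie outside. Lemma \ref{lem:trace} gives $\alpha\tau\le1/r+1$, which yields the upper bound.

Now choose a basis in which $H=K^{-1/2}\gamma K^{-1/2}$ has constant diagonal $\tau$. The matrix $D=\alpha K^{1/2}\cT(H)K^{1/2}$ has symmetric part $\alpha\gamma$, and
\[
\frac{\det Q(z/\alpha)}{\det K}=\det\bigl(\alpha^{-2}z^2K^{-1}-z\cT(H)+I\bigr)\longrightarrow(1-\tau z)^n
\]
locally uniformly as $\alpha\to\infty$. So the $n$ inner eigenvalues satisfy $\alpha\lambda\to1/\tau$. By (\ref{energy}), the outer ones have real part at least $\alpha g/(1+\|K\|)$.
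\end{proof}

\subsection*{Optimal temperature ratio}

From now on $\gamma=I$. We want to determine
\[
r_*=\sup\{r(\alpha,G)\colon\alpha>0,\ G=-G^\top\}\,.
\]
Multiplying the two bounds in (\ref{traces}) gives $r_*\le\bar s^{-1/2}$, but this can be far from the truth.

The following heuristic indicates why. Let $\bar s=1$. Proposition \ref{prop:limit} suggests a rate $r\approx1/\alpha$, so one would like to take $\alpha$ small. Placing $n$ eigenvalues near $r$ uses an amount $nr$ of the trace of $A$. At low frequencies only the overdamped modes, those with $s_j\gtrsim\alpha^{-2}$, dissipate appreciably, and each of them supplies an amount $\alpha$. These modes must therefore make up a fraction of at least $r/\alpha\approx\alpha^{-2}$ of all modes. This leads to the index
\begin{equation}\label{h}
h=\max_{1\le j\le n}\ \min\Bigl\{\frac jn,\ \frac{s_j}{\bar s}\Bigr\}\in(0,1]\,.
\end{equation}

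\begin{thm}\label{thm:main}
Let $\gamma=I$. For every $n\ge1$ and every symmetric positive definite $K\in\R^{n\times n}$,
\[
2\cdot10^{-6}\sqrt{\frac h{\bar s}}\ \le\ r_*\ \le\ \sqrt{\frac{6h}{\bar s}}\,.
\]
More precisely, for $\alpha=55/\sqrt{h\bar s}$ there is a real skew-symmetric $G$ with $r(\alpha,G)\ge1/(8000\,\alpha\bar s)$. It couples the normal modes only within disjoint groups of at most $s_1/\bar s$ modes.
\end{thm}

The proof is given in Appendix \ref{app:proof}. We have not tried to optimise the constants.

\section{Examples}\label{sec:examples}

We evaluate the law for two families of potentials and then ask how long one must wait for the rate to take effect. The symbol $\asymp$ denotes equality up to constant factors, which in Section \ref{sec:lattice} may depend on the lattice dimension.

\subsection{One soft mode}

Let $K=\diag(1,\omega^2,\dots,\omega^2)$ with $\omega\ge1$ and $n\ge2$, so that $r_0=1$. Then $\bar s\asymp n^{-1}+\omega^{-2}$ and $h=\max\{1/n,\,1/(\omega^2\bar s)\}$. Theorem \ref{thm:main} gives
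\[
r_*\asymp\begin{cases}\omega\,,&1\le\omega\le\sqrt n\,,\\ n/\omega\,,&\sqrt n\le\omega\le n\,,\\ 1\,,&\omega\ge n\,.\end{cases}
\]
Moderately stiff modes help the soft one to relax, whereas very stiff modes alone do not. In particular, $r_*$ is not monotone in $K$, even up to constants. For general $K$ we have $r_*\le\bar s^{-1/2}\le\sqrt n\,r_0$, and the case $\omega=\sqrt n$ shows that
\[
\sup_K\ r_*/r_0\asymp\sqrt n\,.
\]
This is the largest possible loss incurred by setting $G=0$.

\subsection{Harmonic lattices}\label{sec:lattice}

Let $K$ be the discrete Dirichlet Laplacian on a cube with $n\ge2$ sites in ${\mathbb Z}^k$, for which $s_j\asymp(n/j)^{2/k}$. Summing the variances and balancing the two terms in (\ref{h}), we find the following orders.
\[
\begin{array}{l|cccc}
 & \bar s & h & r_0 & r_*\\ \hline
k=1 & n & n^{-1/3} & n^{-1} & n^{-2/3}\\
k=2 & \log n & (\log n)^{-1/2} & n^{-1/2} & (\log n)^{-3/4}\\
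k\ge3 & 1 & 1 & n^{-1/k} & 1
\end{array}
\]
In three or more dimensions the optimal rate does not deteriorate with the size of the system. For the chain it lies strictly between the critically damped rate $n^{-1}$ and the bound $n^{-1/2}$ that follows from the two traces.

\subsection{Length of the transient}

A rate far above $r_0$ cannot take effect immediately, as one expects from the lower bounds on relaxation times in \cite{EL}. The delay of our feedback has the smallest order that its temperature ratio allows, namely $\alpha s_1$.

\begin{prop}\label{prop:transient}
Let $\gamma=I$. For any $\alpha$ and $G$, the bound $\|e^{-tA}\|\le1/2$ implies $t\ge\alpha s_1/2$. For the feedback of Theorem \ref{thm:main},
\[
\|e^{-tA}\|\le\exp\Bigl(-\frac{t-C\alpha s_1}{16000\,\alpha\bar s}\Bigr)\,,\qquad t\ge0\,,\quad C=16000\log9\,.
\]
\end{prop}
\begin{proof}
Since $\sym A\ge0$, the semigroup is contractive. If $\|e^{-tA}\|\le1/2$, then (\ref{A}) gives $\alpha s_1\le\|A^{-1}\|\le\int_0^\infty\|e^{-uA}\|\,du\le2t$.

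For the second claim, let $\tilde A$ be an upper triangular Schur form of the block of $A$ that belongs to a group of $d$ modes. Put $\Delta=\diag(3^{-1},\dots,3^{-2d})$. Then $\sym(\Delta^{-1}\tilde A\Delta)$ is the entrywise product of $\sym\tilde A\ge0$ and the Toeplitz matrix $(3^{-|i-j|})$, whose symbol is at least $1/2$. The diagonal entries of $\sym\tilde A$ are at least $r$, so the Schur product theorem gives $\sym(\Delta^{-1}\tilde A\Delta)\ge\frac r2I$. Hence $\|e^{-t\tilde A}\|\le9^de^{-rt/2}$. Now use $d\le s_1/\bar s$ and $r\ge1/(8000\,\alpha\bar s)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined, up to universal constants, how fast the controlled Langevin equation with scalar friction can relax to a Gaussian target. The feedback of least cost can be slower than the fastest one by a factor of order $\sqrt n$. A finite temperature ratio, of order $(h\bar s)^{-1/2}$ in units of the friction, achieves the best order.

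The result describes what is possible in principle and is not an algorithm. The feedback depends on $K$ and comes from a fixed point theorem, the constant in the lower bound is small, and we do not account for the cost of time discretisation. By Proposition \ref{prop:transient}, the gain matters only when high accuracy is required.

For anisotropic friction we have treated only the limit $\alpha\to\infty$. A law at finite $\alpha$ would have to involve the relative position of the eigenspaces of $K$ and $\gamma$. This remains open, as does the question of how much of the gain survives an anharmonic perturbation.

\appendix

\section{Construction of the feedback}\label{app:construction}

In this appendix $\gamma=I$, and $\Sigma=K^{-1}\in\R^{d\times d}$ is the covariance matrix of a group of $d$ modes in some orthonormal basis. The achievable rates do not depend on this basis, so we may choose any symmetric $\Sigma$ with the given eigenvalues.

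\subsection{Triangular factorisation}

Splitting a quadratic matrix polynomial into linear factors is a classical device \cite{GLR}. We look for a $G$ for which one factor is triangular.

\begin{defn}
For $\theta>0$, let $\cK$ be the set of real upper triangular matrices $U$ with $\|U\|\le1$ and $U^\top\Sigma U\le\theta I$. Put $T_U=\cT(\Sigma(I-U))$. We call $\Sigma$ \emph{$\theta$-regular} if $|T_Ux|\ge\theta|x|$ for all $U\in\cK$ and $x\in\R^d$.
\end{defn}

If $\Sigma$ is $\theta$-regular and $\zeta>0$, then $\zeta\Sigma$ is $\zeta\theta$-regular. For any positive definite $\Sigma$ and $U\in\cK$, Young's inequality gives
\begin{equation}\label{coercive}
x^\top T_Ux=x^\top\Sigma x-x^\top\Sigma Ux\ge\tfrac12x^\top\Sigma x-\tfrac\theta2|x|^2\,.
\end{equation}
In particular, every $\Sigma\ge3\theta I$ is $\theta$-regular.

\begin{lem}\label{lem:fixed}
Let $\Sigma$ be $\theta$-regular with diagonal entries at most $m$, and let $\alpha^2\theta\ge3$. Then $r(\alpha,G)\ge1/(2\alpha m)$ for some real skew-symmetric $G$.
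\end{lem}
\begin{proof}
The set $\cK$ is compact and convex. The map $\Phi(U)=\alpha^{-2}T_U^{-1}$ is continuous on $\cK$, and its values are upper triangular with norm at most $1/3$. If $x=T_U^{-1}f$, then (\ref{coercive}) gives $x^\top\Sigma x\le2|x||f|+\theta|x|^2\le3|f|^2/\theta$. Therefore
\[
\Phi(U)^\top\Sigma\,\Phi(U)\le\frac3{\alpha^4\theta}I\le\alpha^{-2}I\le\theta I\,.
\]
By Brouwer's theorem, $\Phi$ has a fixed point $U\in\cK$. The matrix $R=\alpha U$ satisfies $R^{-1}=\alpha T_U$ and $R^\top\Sigma R\le I$. By the definition of $T_U$, we have $\sym(R^{-1}+\Sigma R)=\alpha\Sigma$. Hence
\[
D=\Sigma^{-1/2}(R^{-1}+\Sigma R)\Sigma^{-1/2}
\]
is of the form $\alpha I+G$, and
\[
\Sigma^{1/2}Q(\lambda)\Sigma^{1/2}=(\lambda\Sigma-R^{-1})(\lambda I-R)\,.
\]

The second factor contributes the real eigenvalues $1/(\alpha(T_U)_{jj})$, which are positive by (\ref{energy}). Testing regularity with the zero matrix and $x=e_1$ shows that $\theta\le m$. Thus $(T_U)_{jj}\le m+\sqrt{m\theta}\le2m$, and these eigenvalues are at least $1/(2\alpha m)$.

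If the first factor is singular at $\lambda$, there is an $x\ne0$ with $x^*=\lambda x^*\Sigma R$. Put $v=\Sigma^{1/2}x$. Then $v^*Q(\lambda)v=0$, and $v^*Kv=|x|^2\le|\lambda|^2|v|^2$ because $\|\Sigma^{1/2}R\|\le1$. Now (\ref{energy}) gives $\re\lambda\ge\alpha/2\ge1/(2\alpha m)$.
\end{proof}

\subsection{Spreading a soft mode}

To make $m$ small, a large variance must be spread over many coordinates, and so the soft mode must be coupled to many other modes. Most of these may have arbitrarily small variance, in which case (\ref{coercive}) does not give regularity. The obstruction is that $\cT(\one\one^\top)$, with $\one=(1,\dots,1)^\top$, nearly annihilates slowly modulated alternating vectors. The next lemma shows that one mode of intermediate variance for every $L$ coordinates removes this obstruction.

\begin{lem}\label{lem:key}
Let $L$ be a positive multiple of $4$, let $\kappa>0$, and suppose that $\eps:=\kappa L\le0.003$. Let $p\ge0$ and $d$ be integers with $pL<d\le(p+1)L$. Prescribe the following $d$ eigenvalues:
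\begin{itemize}
\item the number $d$;
\item numbers $q_1,\dots,q_p\in[\kappa,\kappa L^2]$;
\item $d-p-1$ numbers in $(0,\kappa]$.
\end{itemize}
Then there is an $\eps\kappa$-regular matrix $\Sigma$ with these eigenvalues and with diagonal entries at most $2$.
\end{lem}

\begin{proof}
\emph{Step 1: the matrix.} Split $\{1,\dots,d\}$ into consecutive blocks $J_1,\dots,J_p$ of length $L$ and a last block $J_{p+1}$ of length between $1$ and $L$. For $\nu\le p$ we define two vectors supported in $J_\nu$. The vector $\chi_\nu$ has entries $(-1)^j$, and $\psi_\nu$ equals $1$ on the first half of $J_\nu$ and $-1$ on the second half. Since $L/2$ is even, all these vectors and $\one$ are mutually orthogonal. Put
\[
c_\nu=\frac{\sqrt\eps}L\,\chi_\nu+b_\nu\psi_\nu\,,\qquad b_\nu=\sqrt{(q_\nu-\kappa)/L}\le\sqrt\eps\,,
\]
so that $|c_\nu|^2=q_\nu$.

Let $\Lambda$ be diagonal, with zeros at the positions $L,2L,\dots,pL,d$ and the third family of eigenvalues at the other positions. Let $O_1$ be the product of the Householder reflections that exchange $e_{\nu L}$ and $c_\nu/|c_\nu|$; each of them acts within one block. Let $O_2$ be the reflection that exchanges $e_d$ and $\one/\sqrt d$, or the identity if $d=1$. Then $O_1$ fixes $e_d$, and $O_2$ fixes every $c_\nu$. Hence
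\[
\Sigma=\one\one^\top+\sum_{\nu=1}^pc_\nu c_\nu^\top+\Sigma'\,,\qquad\Sigma'=O_2O_1\Lambda O_1O_2\,,
\]
has the prescribed eigenvalues. Its diagonal entries are at most $1+4\eps+\kappa\le2$.

\emph{Step 2: the small eigenvalues.} If $0\le M\le\kappa I$, conjugation by a reflection changes $M$ by a matrix of rank at most $2$ and norm at most $\kappa$. This change has Frobenius norm at most $\sqrt2\kappa$. Thus $\Sigma'=\Lambda+E_1+E_2$, where $E_1$ is block diagonal, and $E_2$ and each block of $E_1$ have Frobenius norm at most $\sqrt2\kappa$.

Let $V$ be upper triangular. Then $(\Lambda V)_<=0$ and $(E_1V)_<$ is block diagonal. Truncation does not increase Frobenius norms, so $\|(\Sigma'V)_<\|\le2\sqrt2\kappa\|V\|$. It follows that
\begin{equation}\label{filler}
\|\cT(\Sigma'V)\|\le(1+4\sqrt2)\kappa\|V\|\le7\kappa\|V\|\,.
\end{equation}

\emph{Step 3: notation.} Let $\theta=\eps\kappa=\eps^2/L$ and $U\in\cK$. Suppose that $f=T_Ux$ satisfies $|f|\le\theta|x|$. It suffices to show that $x=0$.

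We extend all vectors by $y_{d+1}=0$. Let $J_\nu'$ be $J_\nu$ without its last element if $\nu\le p$, and let $J_{p+1}'=J_{p+1}$. Define
\[
w_\nu=\sum_{j\in J_\nu'}|x_j+x_{j+1}|\,,\qquad a_\nu=\frac{|\chi_\nu^\top x|}L\quad(\nu\le p)\,,\qquad a_{p+1}=0\,,\qquad\mu_\nu=w_\nu+a_\nu\,.
\]
Let $w$, $a$ and $\mu$ be the Euclidean norms of these three sequences. For $\nu\le p$, the numbers $(-1)^jx_j$, $j\in J_\nu$, have total variation $w_\nu$ and a mean of modulus $a_\nu$. On the last block we use $x_{d+1}=0$ in place of the mean. This gives
\begin{equation}\label{poincare}
\max_{j\in J_\nu}|x_j|\le\mu_\nu\,,\qquad|x|\le\sqrt L\,\mu\,,\qquad\sqrt\theta\,|x|\le\eps\mu\,.
\end{equation}
Finally, let $S(y)$ be the vector with entries $S_j(y)=\frac12y_j+\sum_{i>j}y_i$.

\emph{Step 4: $\mu$ is controlled by $w$.} Let $y$ be obtained from $x$ by setting the first $j-1$ entries to zero. Since $T_U$ is upper triangular, $y^\top T_Uy=y^\top f$. By (\ref{coercive}) and (\ref{poincare}),
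\[
(\one^\top y)^2+\sum_{\nu=1}^p(c_\nu^\top y)^2\le y^\top\Sigma y\le3\theta|x|^2\le4\eps^2\mu^2\,.
\]
As $S_j(x)$ is the average of two consecutive tail sums of $x$, we obtain
\begin{equation}\label{tails}
\max_j|S_j(x)|\le2\eps\mu\,,\qquad\Bigl(\sum_{\nu=1}^p(c_\nu^\top x)^2\Bigr)^{1/2}\le2\eps\mu\,.
\end{equation}
Grouping the entries of $x$ in consecutive pairs shows that $|\psi_\nu^\top x|\le w_\nu$. The definition of $c_\nu$ then gives $a_\nu\le w_\nu+|c_\nu^\top x|/\sqrt\eps$. Hence $a\le w+2\sqrt\eps\mu$, and
\begin{equation}\label{mu}
\mu\le2w+2\sqrt\eps\,\mu\,.
\end{equation}

\emph{Step 5: $w$ is small.} With entrywise products of vectors, we have $\cT(uv^\top)x=u\,S(vx)+v\,S(ux)$. Put $v_0=U^\top\one$ and $v_\nu=U^\top c_\nu$. Since $U\in\cK$,
\begin{equation}\label{v}
\sum_{\nu=0}^pv_\nu v_\nu^\top\le\theta I\,,\qquad\text{and so}\quad\sqrt L\,|v_\nu|\le\eps\,.
\end{equation}
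The equation $T_Ux=f$ can be written as
\begin{equation}\label{expand}
2S(x)=f+S(v_0x)+v_0S(x)-\cT(\Sigma'(I-U))x-\sum_{\nu=1}^pg_\nu\,,
\end{equation}
where
\[
g_\nu=2c_\nu S(c_\nu x)-v_\nu S(c_\nu x)-c_\nu S(v_\nu x)\,.
\]
Because $U$ is upper triangular, $v_\nu$ vanishes before $J_\nu$. Moreover, $S(c_\nu x)$ vanishes after $J_\nu$. So $g_\nu$ is supported in $J_\nu$, which is what makes the estimates independent of $p$.

We measure (\ref{expand}) in the seminorm
\[
[y]=\Bigl(\sum_{\nu=1}^{p+1}\var_\nu(y)^2\Bigr)^{1/2},\qquad\var_\nu(y)=\sum_{j\in J_\nu'}|y_j-y_{j+1}|\,,
\]
which satisfies $[y]\le2\sqrt L|y|$. From $S_j(y)-S_{j+1}(y)=\frac12(y_j+y_{j+1})$ we get
\[
[2S(x)]=w\,,\qquad\var_\nu(S(y))\le\sum_{j\in J_\nu}|y_j|\,.
\]
By (\ref{filler}), (\ref{poincare}), (\ref{tails}) and (\ref{v}), the first four terms on the right of (\ref{expand}) satisfy
\[
[f]\le2\eps^2\mu\,,\quad[S(v_0x)]\le\eps\mu\,,\quad[v_0S(x)]\le4\eps^2\mu\,,\quad[\cT(\Sigma'(I-U))x]\le28\eps\mu\,.
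\]

To estimate $g_\nu$, we use the submultiplicative seminorm $\|y\|_\nu=\max_{J_\nu}|y_j|+\var_\nu(y)$. We have $\|\chi_\nu\|_\nu\le2L$ and $\|\psi_\nu\|_\nu=3$, so $\|c_\nu\|_\nu\le5\sqrt\eps$. Also $\|\chi_\nu x\|_\nu\le2\mu_\nu$. If $y$ is supported in $J_\nu$, then $\var_\nu(S(y))=\frac12\var_\nu(\chi_\nu y)$ and $S_{\nu L}(y)=\frac12y_{\nu L}$, whence $\|S(y)\|_\nu\le\|\chi_\nu y\|_\nu$. Therefore
\[
\|S(c_\nu x)\|_\nu\le10\sqrt\eps\,\mu_\nu\,.
\]
Since $v_\nu$ vanishes before $J_\nu$, we also have
\[
\|S(v_\nu x)\|_\nu\le|v_\nu^\top x|+2\sum_{j\in J_\nu}|(v_\nu)_jx_j|\le|v_\nu^\top x|+2\eps\mu_\nu\,.
\]
The middle term of $g_\nu$ has variation at most $2\sqrt L\,|v_\nu|\,\|S(c_\nu x)\|_\nu$. Altogether,
\[
\var_\nu(g_\nu)\le100\eps\mu_\nu+20\eps^{3/2}\mu_\nu+5\sqrt\eps\bigl(|v_\nu^\top x|+2\eps\mu_\nu\bigr)\,.
\]
By (\ref{v}) and (\ref{poincare}), $\sum_\nu(v_\nu^\top x)^2\le\eps^2\mu^2$. Hence $[\sum_\nu g_\nu]\le(100\eps+35\eps^{3/2})\mu$, and (\ref{expand}) yields
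\[
w\le\bigl(129\eps+35\eps^{3/2}+6\eps^2\bigr)\mu\le131\eps\mu\,.
\]
Inserting this into (\ref{mu}) gives $\mu\le(262\eps+2\sqrt\eps)\mu\le0.9\mu$. Thus $\mu=0$ and $x=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Replacing $(K,\alpha,G)$ by $(c^2K,c\alpha,cG)$ with $c>0$ multiplies $r$ by $c$ and leaves $h$ unchanged. We may therefore assume that $\bar s=1$, that is, $\sum_js_j=n$. We will use that
\begin{equation}\label{count}
\#\{j\colon s_j>h\}\ \le\ hn\ \le\ \#\{j\colon s_j\ge h\}\,.
\end{equation}
Indeed, $s_j>h$ forces $j/n\le h$, and a maximiser $j$ in (\ref{h}) has $j\ge hn$ and $s_j\ge h$.

\subsection{Upper bound}

Suppose that $r^2>6h$ for some $\alpha$ and $G$. By (\ref{traces}), $r\le1$ and $\alpha\le2/r$. Hence $h<1/6$ and $\alpha^2h<2/3$. Put $\eta=\alpha h$ and $N=A^{-1}-\eta I$. By (\ref{A}) and (\ref{count}), the matrix
\[
\sym N=\diag\bigl(\alpha(K^{-1}-hI),\,-\eta I\bigr)
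\]
has at most $hn$ positive eigenvalues.

Since $\sym(I-\eta A)\ge(1-\eta\alpha)I$ and $\eta\alpha<2/3$, the matrix $I-\eta A$ has an inverse of norm at most $1/(1-\eta\alpha)$. Thus $N$ is invertible, with
\[
N^{-1}=\eta^{-1}\bigl((I-\eta A)^{-1}-I\bigr)\,,\qquad\sym(N^{-1})\le\frac\alpha{1-\eta\alpha}I\le3\alpha I\,.
\]
The matrix $\sym(N^{-1})=N^{-1}(\sym N)N^{-\top}$ is congruent to $\sym N$. Its positive part therefore has trace at most $3\alpha hn$.

The eigenvalues of $N$ are $z_i=\lambda_i^{-1}-\eta$. In a Schur basis, the numbers $\re z_i^{-1}$ are the diagonal entries of $\sym(N^{-1})$, so
\[
\sum_i(\re z_i^{-1})_+\le3\alpha hn\,.
\]
If $\re z_i>0$, then $|z_i|\le|\lambda_i|^{-1}\le1/r$, and hence $\re z_i=|z_i|^2\re z_i^{-1}\le r^{-2}\re z_i^{-1}$. With Lemma \ref{lem:trace} we arrive at
\[
\tfrac23\alpha n<\alpha n(1-2h)=\sum_i\re z_i\le\frac{3\alpha hn}{r^2}<\tfrac12\alpha n\,,
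\]
which is a contradiction.

\subsection{Lower bound}

Let $\alpha=55/\sqrt h$. For $s>1000$ put $d(s)=\lfloor s/1000\rfloor$, so that
\[
1000\le\frac s{d(s)}<2000\,,\qquad\sum_{j\colon s_j>1000}d(s_j)\le\frac n{1000}\,.
\]
We will form disjoint groups of modes that together contain every mode of variance above $1000$. Each group consists of a \emph{leader} of variance $s>1000$ and $d(s)-1$ further modes. We will show that, in a suitable basis, the covariance matrix of each group is $\theta$-regular for some $\theta\ge h/1000$ and has diagonal entries at most $4000$.

This suffices. We have $\alpha^2\theta\ge3$, so Lemma \ref{lem:fixed} gives each group a rate of at least $1/(8000\alpha)$. The remaining modes are left uncoupled and have rate at least $1/(1000\alpha)$ by (\ref{single}). Taking for $G$ the direct sum of the matrices found for the groups, we obtain
\[
r(\alpha,G)\ge\frac1{8000\alpha}=\frac{\sqrt h}{440000}\ge2\cdot10^{-6}\sqrt h\,,
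\]
and no group has more than $s_1$ members.

\emph{Case $h\ge1/4$.} By (\ref{count}), at least $n/4$ variances are $\ge h$, and at most $n/16$ variances exceed $16$. So at least $3n/16$ of them lie in $[h,16]$. We make every mode of variance $s>1000$ a leader and give it $d(s)-1$ of these modes. The covariance matrix of the group is at least $hI$, hence $h/3$-regular in any basis. In a basis in which its diagonal is constant, the diagonal entries are at most $2016$.

\emph{Case $h<1/4$.} Choose a multiple $L$ of $4$ in $[2/h,3/h]$. For $s>1000$ put $p(s)=\lceil d(s)/L\rceil-1$. Then $p(s)=0$ if $s\le4/h$, and
\[
\sum_{j\colon s_j>1000}p(s_j)\le\frac n{1000L}\le\frac{hn}{2000}\,.
\]
At most $hn/4$ variances exceed $4/h$, so by (\ref{count}) at least $3hn/4$ lie in $[h,4/h]$. We can therefore give each mode with $p(s)\ge1$ its own $p(s)$ \emph{partners} with variances in $[h,4/h]$. A mode that receives partners has $s>4/h$ and so is not itself a partner.

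Every mode of variance above $1000$ that is not a partner becomes a leader. By (\ref{count}), at least $3n/4$ modes have variance at most $h$, and at most $n/8000$ of them are partners. So we can complete each group with $d(s)-p(s)-1$ unused modes of variance at most $h$.

Consider a group with a leader of variance $s$. Divide its variances by $\zeta=s/d(s)\in[1000,2000)$, and put $\kappa=h/\zeta$. Then $\eps=\kappa L\in[0.001,0.003]$. The leader now has variance $d(s)$. The partners have variances in $[\kappa,\kappa L^2]$, because $4/h\le hL^2$, and the other members have variances at most $\kappa$. Thus Lemma \ref{lem:key} applies. Multiplying by $\zeta$ again, we obtain an $\eps h$-regular covariance matrix with diagonal entries at most $2\zeta<4000$. Since $\eps h\ge h/1000$, the proof is complete. \qed

\end{document}
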